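# Optimizing Approximately Convex Functions with a Near-Linear Number of Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be within $\delta$ of a convex function on a convex body in $\mathbb R^n$. For $\delta=\epsilon/n$, Li and Zhang (NeurIPS 2022) find an $\epsilon$-minimizer of $F$ with $\tilde O(n^3)$ quantum evaluation queries. We show that $\tilde O(n)$ queries suffice, which is optimal up to logarithmic factors. More generally, $\tilde O(n)\cdot e^{O(n\delta/\epsilon)}$ queries suffice for every $\delta$ up to a constant multiple of $\epsilon$, and $e^{\Omega(n\delta/\epsilon)}$ are necessary. The complexity therefore stays near-linear even for errors asymptotically larger than $\epsilon/n$. As applications, we reduce the dimension dependence of quantum zeroth-order stochastic convex optimization and stochastic convex bandits from $n^5$ to $n^2$. The algorithm tests all candidate minimizers at once by Fourier sampling and combines the tests by online learning. Our bounds concern queries, not running time.

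## 1 Introduction

A basic question in optimization is how much it costs to minimize a convex function whose values are slightly wrong. Let $\mathcal K\subseteq\mathbb R^n$ be a known convex body with $\mathcal B_2(0,1)\subseteq\mathcal K\subseteq\mathcal B_2(0,R)$. A function $F$ is *$\delta$-approximately convex* if
$$\sup_{x\in\mathcal K}|F(x)-f(x)|\le\delta$$
for some convex $f\colon\mathcal K\to\mathbb R$. As in [LZ22], $f$ is $L$-Lipschitz in the $\ell_\infty$ norm, hence also in the $\ell_2$ norm, and we have the oracle $O_F|x,y\rangle=|x,y+F(x)\rangle$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $R$ and $L/\epsilon$.

At $\delta=\epsilon/n$, Belloni et al. [BLNR15] reach accuracy $\epsilon$ with $\tilde O(n^{4.5})$ classical queries by simulated annealing. Risteski and Li [RL16] showed that, at high accuracy, polynomially many classical queries cannot tolerate a much larger error. Li and Zhang [LZ22] accelerated the annealing algorithm with quantum walks and obtained $\tilde O(n^3)$ queries. To our knowledge, this is the best published bound at this error level.

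Later quantum algorithms tolerate less error and depend polynomially on $1/\epsilon$. Chakrabarti et al. [CHW+25] use $\tilde O(n^{1.5}(LR/\epsilon)^2)$ queries at $\delta=\tilde O(\epsilon^3/(n^{1.5}L^2R^2))$. Augustino et al. [AHF+25] use $\tilde O((LR/\epsilon)^2)$ queries at $\delta=O(\epsilon^5/(n^{4.5}L^4R^4))$.

For essentially exact values, $\tilde O(n)$ queries suffice [CCLW20, vAGGW20], by Jordan's gradient algorithm [Jor05]. Childs [Chi26] proved that $\Omega(n/\log n)$ queries are needed even for exact quadratics on the unit ball, at inverse-polynomial accuracy. A linear lower bound for membership queries appears in [ACF+26].

**Contributions.** We show that an error of $\epsilon/n$ costs only logarithmic factors over exact evaluation.

**Theorem 1.** *Let $0<\delta\le\epsilon/12000$ and let $F$ be $\delta$-approximately convex. A quantum algorithm finds, with probability at least $0.9$, a point $x^*\in\mathcal K$ with*
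$$F(x^*)-\inf_{\mathcal K}F\le\epsilon\qquad\text{and}\qquad f(x^*)-\min_{\mathcal K}f\le\epsilon,$$
*using $\tilde O(n)\cdot e^{O(n\delta/\epsilon)}$ queries to $O_F$.*

Failure probability $\eta$ costs a further factor $O(\log(1/\eta))$. At $\delta=\epsilon/n$, Theorem 1 improves the main theorem of [LZ22] from $\tilde O(n^3)$ to $\tilde O(n)$ with no loss in the tolerated error. The bound is still $\tilde O(n)$ for $\delta=O(\epsilon\log\log n/n)$, and it is $\tilde O(n^{1+o(1)})$ for $\delta=o(\epsilon\log n/n)$. The exponential dependence on $n\delta/\epsilon$ is necessary.

**Theorem 2.** *Let $n\ge2$, $0<\delta<\epsilon$, $R=\sqrt{2\epsilon/\delta}$ and $L=4\epsilon\sqrt n$. Any quantum algorithm that achieves either guarantee of Theorem 1 on $\mathcal B_2(0,R)$ makes at least $\frac13e^{n\delta/(32\epsilon)}-\frac12$ queries.*

Our algorithm neither anneals nor estimates gradients. After homogenization, a good candidate $y$ is a direction along which the objective decreases everywhere. We design an experiment whose output gives, for all $y$ simultaneously, an estimate of how often this decrease fails. For a good candidate the estimate has mean almost zero, whatever the errors in $F$ are. An online learner then needs only about $n$ experiments.

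We also consider the stochastic oracle of [LZ22],
$$O_f|x,y\rangle=|x\rangle\int\sqrt{g_x(\xi)}\,|f(x)+y+\xi\rangle\,d\xi,\tag{1}$$
where $g_x$ is a centered sub-Gaussian density with parameter $\sigma$. For constant $\sigma$, the next bound improves their $\tilde O(n^5/\epsilon)$.

**Corollary 1.** *An $\epsilon$-minimizer of $f$ can be found with probability at least $0.9$ using $\tilde O(n+n^2\sigma/\epsilon)$ queries to (1) and its inverse.*

In their bandit model, $f$ takes values in $[0,1]$ and $\sigma=O(1)$. In each of $T$ rounds the learner makes one quantum query and announces a guess $x_t$. Its regret is $\mathcal R_T=\mathbb E\sum_t(f(x_t)-\min f)$. We reduce their factor $n^5$ to $n^2$.

**Theorem 3.** *In this model, a quantum algorithm achieves $\mathcal R_T\le n^2\,\mathrm{polylog}(n,T,L,R)$.*

**Limitations.** We count only oracle queries. Between queries, the algorithm works with an exponentially large net and with distributions obtained from a minimax theorem, so we make no claim about running time. The constants and the powers of the logarithms are large and have not been optimized.

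**Open questions.**

- Can Theorem 1 be achieved with polynomially many gates?
- Do $\tilde O(n)$ queries suffice when $\log\log n\ll n\delta/\epsilon\ll\log n$?
- What is the optimal dimension dependence in Corollary 1?

## 2 Preliminaries

### 2.1 Evaluation oracles

We use the real-valued registers of [LZ22] and assume that all functions are measurable. Our proof covers a more general oracle. A *$\delta$-oracle for $f$* is a unitary, controlled on $x\in\mathcal K$, that maps $|x\rangle|0\rangle$ to $|x\rangle|\chi_x\rangle$, where measuring a designated register of $|\chi_x\rangle$ always gives a number within $\delta$ of $f(x)$. We may also apply its inverse. The oracle $O_F$ is a special case. The guarantee on $f(x^*)$ in Theorem 1 holds for every $\delta$-oracle.

### 2.2 Parameters and homogenization

Rescale function values so that $\epsilon=4$, and increase $L$ if necessary so that $L\ge1$. Put
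$$d=n+1,\qquad G=4LR+8,\qquad k=\min\Big\{d,\frac1{3000\delta}\Big\},\qquad\theta=\frac dk.$$
Then $k\ge1$ and $1\le\theta=O(1+n\delta/\epsilon)$. Also put
$$r=\lceil C_0(\theta+\log(dG))\rceil,\qquad\Gamma=re^\theta,\qquad t_0=2^{-r/8}.$$
The constants in the expressions $\Gamma^{O(1)}$ below do not depend on $C_0$. We fix the absolute constant $C_0$ so large that each of these finitely many expressions satisfies
$$dG\,\Gamma^{O(1)}\le2^{r/10}.\tag{2}$$
Note that $\Gamma^{O(1)}=\tilde O(1)\cdot e^{O(n\delta/\epsilon)}$.

Fix a level $\lambda$ with $|f-\lambda|\le2LR+3$ on $\mathcal K$. Let $h\colon\mathbb R^d\to\mathbb R$ be the supremum of the linear functions
$$(s,v)\mapsto s\big(f(w)-\lambda-\langle g,w\rangle\big)+\langle g,v\rangle,\qquad w\in\operatorname{int}\mathcal K,\quad g\in\partial f(w).$$
Then $h$ is sublinear and $2G$-Lipschitz, and $h(s,sw)=s(f(w)-\lambda)$ for $s\ge0$ and $w\in\mathcal K$. Its directional derivatives satisfy $|\partial_yh|\le G$ for $y\in\{1\}\times\mathcal K$. We write $s(x)$ for the first coordinate of $x\in\mathbb R^d$.

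The set of *candidates* is $\mathcal Y=\{1\}\times\mathcal N$, where $\mathcal N$ is a finite $(1/L)$-net of $\mathcal K$ containing $0,e_1,\dots,e_n$. If $\lambda\ge\min f+2$, some $y^\circ\in\mathcal Y$ has $h(y^\circ)\le-1$. By sublinearity,
$$h(y)\le-1\quad\Longrightarrow\quad h(x+ty)\le h(x)-t\quad\text{for all }x\in\mathbb R^d,\ t\ge0.\tag{3}$$

### 2.3 Windows and random displacements

Let $\mu$ be a distribution on $\mathcal Y$ whose support spans $\mathbb R^d$, and let $Y\sim\mu$. Define a norm and a zonotope by
$$\|p\|_\mu=\mathbb E|\langle p,Y\rangle|,\qquad Z=\sum_y\mu(y)[0,y]=\{\mathbb E[w(Y)Y]:0\le w\le1\}.$$

**Definition 1.** A *$(B,\Lambda)$-window* for $\mu$ is a probability density $\nu$ on $\mathbb R^d$ with two properties.

1. If $\nu(x)>0$, then $s(x)\le30k$ and $x=\mathbb E[w(Y)Y]$ for a positive function $w$ with $\max w\le\Lambda\min w$.
2. We have $\nu=\nu'*\zeta*\zeta$, where $\nu'$ is a probability measure, $\zeta$ is uniform on $\alpha Z$ for some $\alpha>0$, and $B=1+2d/\alpha$.

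The first property is a lower bound on zonoid depth [KM97]. It gives $x/s(x)\in\{1\}\times\mathcal K$, so one query estimates $h(x)$ to within $30k\delta\le1/100$.

Let $U=\sum_y\mu(y)C_y\,y$, where the $C_y$ are independent standard Cauchy variables. Then $\langle p,U\rangle$ is Cauchy with scale $\|p\|_\mu$. Call $\kappa$ *admissible* if $\kappa\in\{1,2^{-1},\dots,2^{-r}\}$. A *lazy step* equals $0$ or a fresh copy of $\kappa U$, each with probability $1/2$. A *displacement* is a sum of $16r^3$ independent lazy steps.

## 3 Quantum Algorithm for Optimizing Approximately Convex Functions

The algorithm has three levels.

- **High level:** an online learner maintains a distribution $\mu$ on candidates.
- **Middle level:** from $\mu$ we build two windows. Either sampling from them finds a point below level $\lambda$, or candidates drawn from $\mu$ noticeably violate the conclusion of (3) on them.
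- **Low level:** a quantum experiment turns these violations into a loss for every candidate.

We measure violations as follows. For independent displacements $u_1,u_1',\dots,u_r,u_r'$, let
$$D_t(y)=\int\mathbb E\Big[\min_j\min\{\nu(x+u_j),\nu(x+ty+u_j')\}\cdot\mathbf 1\big\{\min_jh(x+ty+u_j')>\max_jh(x+u_j)-t+\tfrac1{10}\big\}\Big]dx,$$
and let
$$\operatorname{Score}(\nu,\kappa)=\kappa\int_{t_0}^2\mathbb E_\mu D_t(Y)\,\frac{dt}{t^2}.$$

The low level is proved in Appendix A.

**Lemma 1 (Testing all candidates at once).** *Given $\mu$, a window $\nu$, an admissible $\kappa$ and $t\in[t_0,2]$, one can use $2r$ queries to sample $(\omega,p)\in\mathbb C\times\mathbb R^d$ with $|\omega|\le2$ and $\kappa\|p\|_\mu\le1$, such that for every $y\in\mathcal Y$,*
$$\operatorname{Re}\mathbb E\big[\omega e^{it\langle p,y\rangle}\big]\ge\frac{D_t(y)}r-2^{-r/4}.$$
*If $h(y)\le-1$, the left-hand side is at most $2^{1-r/4}$.*

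The middle level is proved in Appendix B.

**Lemma 2 (Universal windows).** *There is $\gamma\ge\Gamma^{-O(1)}$ with the following property. For every $\mu$ there are windows $\nu_1,\nu_2$, which do not depend on $h$, such that at least one of the following holds:*

*(a) $\nu_i\{h<0\}\ge\gamma$ for some $i$;*

*(b) $\operatorname{Score}(\nu_i,\kappa)\ge\gamma$ for some $i$ and some admissible $\kappa$.*

The resulting losses are nonconvex and can be very large on rare candidates. The bound $\kappa\|p\|_\mu\le1$, which is the purpose of the displacements, is nevertheless enough for learning. We prove this in Appendix C.

**Lemma 3 (Learning under a first-moment bound).** *Let $W\ge3$ bound the norms of the points of a finite set $\mathcal Y\subset\mathbb R^d$, and let $\beta\ge C\log W$ for a large absolute constant $C$. There is a deterministic rule that chooses a distribution $\pi_j$ on $\mathcal Y$ from the losses $\ell_1,\dots,\ell_{j-1}$ and has the following guarantee. Suppose that $\ell_j(y)=\varphi_j(\langle q_j,y\rangle)$ for all $j$, where $\varphi_j$ is $1$-Lipschitz, $\|q_j\|_2\le W$ and $\mathbb E_{\pi_j}|\langle q_j,Y\rangle|\le2$. Then for all $T$ and all $y\in\mathcal Y$,*
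$$\sum_{j=1}^T\big(\mathbb E_{\pi_j}\ell_j-\ell_j(y)\big)\le O\Big(\beta d\log(\beta W)+\frac{T\log W}\beta\Big).$$

Set $W=4^r$ and $\Delta=\gamma/(8r^3)$. Choose $\beta=\Gamma^{O(1)}$ and then $T=d\,\Gamma^{O(1)}$ so that $T\ge10/\gamma$ and the bound of Lemma 3 is at most $\Delta T/200$. Let $\mu_0$ be uniform on $\{1\}\times\{0,e_1,\dots,e_n\}$.

> **Algorithm 1: QLevelSearch$(\lambda)$**
>
> For $j=1,\dots,T$:
>
> 1. Obtain $\pi_j$ from Lemma 3 and set $\mu=(1-2^{-r})\pi_j+2^{-r}\mu_0$.
> 2. Form the windows $\nu_1,\nu_2$ of Lemma 2. Sample a point $(s,sw)$ from each and query the value at $w$.
> 3. Choose one of the windows and an admissible $\kappa$ uniformly at random. Choose $t\in[t_0,2]$ with density proportional to $1/t$. Obtain $(\omega,p)$ from Lemma 1.
> 4. Give the learner the loss $\ell_j(y)=\frac\kappa{2t}\operatorname{Re}\big(\omega e^{it\langle p,y\rangle}\big)$.
>
> Return a point from Step 2 with observed value at most $\lambda+\delta$, if there is one.

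(Rounding $p$ and $t$ to sufficiently fine finite grids changes the losses negligibly and leaves finitely many histories. Hence the choices in Steps 1 and 2 raise no measurability issue.)

*Proof of Theorem 1.* Suppose that $\lambda\ge\min f+2$, and fix $y^\circ\in\mathcal Y$ with $h(y^\circ)\le-1$. We first show that Algorithm 1 returns a point with probability at least $0.9$.

The loss $\ell_j$ is a $1$-Lipschitz function of $\langle q_j,y\rangle$, where $q_j=\kappa p$. Since $\|q_j\|_\mu\le1$, we have $\mathbb E_{\pi_j}|\langle q_j,Y\rangle|\le2$ and
$$\|q_j\|_2\le d^{3/2}\|q_j\|_{\mu_0}\le d^{3/2}2^r\le W.$$
So Lemma 3 applies.

Condition on the past. We have $|\ell_j|\le1/t_0$, so replacing $\pi_j$ by $\mu$ changes the mean loss by at most $2^{1-r}/t_0$. Each pair $(\nu_i,\kappa)$ is chosen with probability at least $1/(4r)$, and the density of $t$ is at least $1/(rt)$. All scores are nonnegative, so Lemma 1 gives
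$$\mathbb E\big[\mathbb E_{\pi_j}\ell_j-\ell_j(y^\circ)\,\big|\,\text{past}\big]\ge\Delta\cdot\mathbf 1\{\text{(b) holds in round }j\}-O(2^{-r/8}).$$
By (2), the error term is at most $\Delta/200$. Summing over $j$ shows that the expected number of rounds in which (b) holds is at most $T/100$.

By Markov's inequality, with probability at least $0.98$, (a) holds in at least $T/2$ rounds. The samples of Step 2 do not affect the learner. Given such a sequence of rounds, they all miss $\{h<0\}$ with probability at most $(1-\gamma)^{T/2}\le e^{-5}$. A sample with $h<0$ has observed value at most $\lambda+\delta$. This proves the claim.

Now query the value $v_0$ at the origin, and binary search over the integers in $[\lfloor v_0-LR\rfloor-1,\lceil v_0\rceil]$. We maintain that the lower endpoint is less than $\min f+2$, and that for the upper endpoint $\lambda$ we hold a point with observed value at most $\lambda+\delta$. Both hold initially. At each midpoint, run Algorithm 1 independently $O(\log(\log G/\eta))$ times. The midpoint becomes the upper endpoint if some run returns a point, and the lower endpoint otherwise.

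With probability at least $1-\eta$ the invariant holds throughout. We then end with a point $x^*$ of observed value less than $\min f+3+\delta$. Both gaps in the theorem are at most $3+2\delta<4=\epsilon$. Each run makes $T(2r+2)=d\,\Gamma^{O(1)}$ queries, which gives the stated bound. $\square$

**Necessity of the exponential factor.** We hide a cone around a random direction, in the manner of the classical lower bound of [RL16].

*Proof of Theorem 2.* Let $\vartheta=\sqrt{\delta/(8\epsilon)}=1/(2R)$. For a unit vector $u$, define
$$\mathcal C_u=\{x:|\langle u,x\rangle|\le\vartheta\|x\|_2\},\qquad N_u(x)=\max\{\langle w,x\rangle:w\in\mathcal C_u,\ \|w\|_2=1\},$$
$$f_u(x)=4\epsilon\max\{N_u(x)-1,\ -\vartheta\langle u,x\rangle\},\qquad F_0(x)=4\epsilon(\|x\|_2-1)_+.$$
The function $f_u$ is convex and $4\epsilon$-Lipschitz in $\ell_2$, hence $L$-Lipschitz in $\ell_\infty$. On $\mathcal C_u$ we have $N_u(x)=\|x\|_2$ and $4\epsilon\vartheta|\langle u,x\rangle|\le\delta\|x\|_2/2$. So on $\mathcal C_u$, $|f_u-F_0|\le\delta$ when $\|x\|_2\le2$, and $f_u=F_0$ when $\|x\|_2>2$.

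Let $F_u$ equal $F_0$ on $\mathcal C_u$ and $f_u$ elsewhere. It is $\delta$-approximately convex. We have $F_u(Ru)=f_u(Ru)=-2\epsilon$, whereas $F_u\ge0$ and $f_u>-\epsilon$ on $\mathcal C_u$. A correct output must therefore lie outside $\mathcal C_u$.

For uniformly random $u$, a fixed point lies outside $\mathcal C_u$ with probability at most $q=2e^{-n\vartheta^2/2}$. By the hybrid argument [BBBV97], the final states of a $Q$-query algorithm run on $F_u$ and on $F_0$ are at root-mean-square distance at most $2Q\sqrt q$. When run on $F_0$, the algorithm outputs a point outside $\mathcal C_u$ with probability at most $q$. Hence $\sqrt{0.9}\le(2Q+1)\sqrt q$, and the bound follows. $\square$

## 4 Quantum Algorithm for Zeroth-Order Stochastic Convex Bandits

As in [LZ22], we combine the optimizer with quantum mean estimation and a doubling schedule.

**Proposition 1** ([Ham21, Theorem 4.2]; see [LZ22, Proposition 1]). *Suppose that a unitary prepares a random variable of variance $O(\sigma^2)$. Its mean can be estimated to within $\delta$, with failure probability $\eta$, using $(1+\sigma/\delta)\,\mathrm{polylog}(2+\sigma/\delta,1/\eta)$ calls to the unitary and its inverse.*

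*Proof of Corollary 1.* Take $\delta=\epsilon/(12000n)$, so that Theorem 1 makes $Q=\tilde O(n)$ calls to a $\delta$-oracle. Run Proposition 1 coherently, controlled on $x$. For each $x$, the output state is within $O(\sqrt\eta)$ of its normalized projection onto the correct estimates. The circuit is therefore within $O(\sqrt\eta)$ of a $\delta$-oracle in operator norm.

Taking $\eta$ to be a small multiple of $Q^{-2}$ changes the success probability by an arbitrarily small constant. Each call costs $\tilde O(1+n\sigma/\epsilon)$ queries to (1). $\square$

Because Theorem 1 accepts $\delta$-oracles, this proof needs no union bound over a net. It also gives failure probability $1/T$ at an extra cost of $\mathrm{polylog}(T)$.

*Proof of Theorem 3.* Split the rounds into epochs of lengths $1,2,4,\dots$. Use the $2^i$ queries of epoch $i$ to run Corollary 1 with failure probability $1/T$ and accuracy $\epsilon_i=2^{-i}n^2\,\mathrm{polylog}(n,T,L,R)$. If $\epsilon_i\ge1$, use the origin instead. Announce the resulting point throughout epoch $i+1$.

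That epoch contributes at most $2^{i+1}(\epsilon_i+1/T)$ to the regret, and the first epoch contributes at most $1$. Summing over the $O(\log T)$ epochs proves the theorem. $\square$

## References

- [ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [AGH19] N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT 2019.
- [AHF+25] B. Augustino, D. Herman, E. Fontana, J. L. Kim, J. Watkins, S. Chakrabarti, M. Pistoia. Fast convex optimization with quantum gradient methods. arXiv:2503.17356.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.
- [BLE17] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
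- [BLNR15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.
- [Bor74] C. Borell. Convex measures on locally convex spaces. Ark. Mat. 12, 1974.
- [CCLW20] S. Chakrabarti, A. M. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. Quantum 4:221, 2020.
- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [CHW+25] S. Chakrabarti, D. Herman, J. Watkins, E. Fontana, B. Augustino, J. L. Kim, M. Pistoia. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332.
- [Ham21] Y. Hamoudi. Quantum sub-Gaussian mean estimator. ESA 2021.
- [Haz] E. Hazan. Introduction to online convex optimization. arXiv:1909.05207.
- [Jor05] S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 2005.
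- [KM97] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Ann. Statist. 25, 1997.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71, 2005.
- [LT91] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.
- [LZ22] T. Li, R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. NeurIPS 2022. arXiv:2209.12897.
- [RL16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.
- [Sio58] M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.
- [SN20] A. S. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.
- [SW11] C. Sohler, D. Woodruff. Subspace embeddings for the $L_1$-norm with applications. STOC 2011.
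- [vAGGW20] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. Quantum 4:220, 2020.
- [Wei26] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.

**Roadmap.** Appendix A constructs the quantum experiment (Lemma 1). Appendix B constructs the windows (Lemma 2). Appendix C analyzes the learner (Lemma 3).

## A Low Level: Testing All Candidates at Once

### A.1 Powers of smoothed functions have low frequency

Let $\Pi$ be the projection in $L^2(\mathbb R^d)$ onto the Fourier frequencies $p$ with $\kappa\|p\|_\mu>1$.

**Lemma 4.** *Let $\psi\colon\mathbb R^d\to[0,1]$ be square integrable, and let $g(x)=\mathbb E\psi(x+u)$ for a displacement $u$. Then $\|\Pi(g^r)\|_2^2\le2^{-r}\|\psi\|_2^2$.*

*Proof.* Write $M=16r^3$ and $\tau_v\psi(x)=\psi(x+v)$. Let $v_1,v_2,\dots$ be independent lazy steps and put $P=\mathbb E\tau_{v_1}$, so that $g=P^M\psi$. Put $\Delta_J=\prod_{i\in J}(\tau_{v_i}-1)$.

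Fix $x$ and $j\le r$. In the Hoeffding decomposition of $\psi(x+v_1+\dots+v_{M+j})$, the component of a $j$-element set $J$ is $\prod_{i\in J}(\tau_{v_i}-P)g(x)$. These $\binom{M+j}j\ge(M/r)^j$ components are orthogonal and have equal norms. Each therefore has second moment at most $(r/M)^jP^{M+j}(\psi^2)(x)$.

Replace each factor $\tau_{v_i}-P$ by $\tau_{v_i}-\tau_{v_i'}$, where $v_i'$ is an independent copy. This multiplies the second moment by $2^j$. All the $v_i'$ vanish with probability at least $2^{-j}$, so
$$\mathbb E|\Delta_Jg(x)|^2\le(4r/M)^{|J|}\,P^{M+|J|}(\psi^2)(x).\tag{4}$$
The last factor is at most $1$ and has integral $\|\psi\|_2^2$.

The discrete product rule gives
$$\Delta_{[r]}(g^r)(x)=\sum_{J_1\sqcup\dots\sqcup J_r=[r]}\ \prod_{l=1}^r(\Delta_{J_l}g)\Big(x+\sum_{i\in J_1\cup\dots\cup J_{l-1}}v_i\Big).$$
Consider the square of one of these $r^r$ terms. Average over the steps in $J_r,J_{r-1},\dots,J_2$, in that order, using the uniform bound from (4). Then average over the steps in $J_1$ and integrate over $x$. The result is at most $(4r/M)^r\|\psi\|_2^2$. By the triangle inequality,
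$$\mathbb E\|\Delta_{[r]}(g^r)\|_2^2\le(4r^3/M)^r\|\psi\|_2^2=4^{-r}\|\psi\|_2^2.$$

Finally, $\mathbb E|e^{i\langle p,v_1\rangle}-1|^2=1-e^{-\kappa\|p\|_\mu}$, which exceeds $1/2$ when $\kappa\|p\|_\mu>1$. By Plancherel's theorem, the left-hand side above is at least $2^{-r}\|\Pi(g^r)\|_2^2$. $\square$

### A.2 Proof of Lemma 1

**Labels.** When $\nu(x)>0$, a query gives a possibly random $H(x)$ with $|H(x)-h(x)|\le1/100$. Put
$$I_0(x)=\lceil100(H(x)-t)\rceil+2,\qquad I_1(x)=\lfloor100H(x)\rfloor.$$
Then $I_0-100(h-t)\in[1,4]$ and $I_1-100h\in[-2,1]$. Therefore
$$h(x')>h(x)-t+\tfrac1{10}\ \Longrightarrow\ I_1(x')>I_0(x)\ \Longrightarrow\ h(x')>h(x)-t.\tag{5}$$
After adding a common constant, the labels are $m$-bit integers with $2^m=O(dG)$. By (2), $m+1\le r/4$.

We use the standard dyadic factorization of integer comparison. For a label $I$ with bits $i_1,\dots,i_m$, most significant first, define the unit vectors
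$$\phi^0_I=\frac1{\sqrt m}\sum_{l=1}^m|l,\ i_1\cdots i_{l-1},\ i_l+1\rangle,\qquad\phi^1_I=\frac1{\sqrt m}\sum_{l=1}^m|l,\ i_1\cdots i_{l-1},\ i_l\rangle.$$
They satisfy $\langle\phi^0_I,\phi^1_{I'}\rangle=\mathbf 1\{I<I'\}/m$.

**States.** Regard $\mathbf 1_{[0,a)}$ as a vector in $L^2(\mathbb R_+)$, so that $\langle\mathbf 1_{[0,a)},\mathbf 1_{[0,a')}\rangle=\min\{a,a'\}$. Define
$$\Psi_0(x)=\mathbb E\big[\mathbf 1_{[0,\min_j\nu(x+u_j))}\otimes\phi^0_{\max_jI_0(x+u_j)}\big],\qquad\Psi_1(x)=\mathbb E\big[\mathbf 1_{[0,\min_j\nu(x+u_j))}\otimes\phi^1_{\min_jI_1(x+u_j)}\big].$$
The expectation is over $r$ independent displacements and independent oracle answers. Both functions have $L^2$ norm at most $1$.

To prepare them, use a register whose Hilbert space is $L^2$ of the law of $(u_1,\dots,u_r)$. The function
$$(u_1,\dots,u_r,x,a)\mapsto\mathbf 1\{0\le a<\min_j\nu(x+u_j)\}$$
has norm at most $1$ and does not depend on the oracle. Prepare it as the flagged branch of a unit vector, together with a control qubit in the state $|+\rangle$.

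Query the $r$ points $x+u_j$ into separate workspaces. Prepare $\phi^0$ or $\phi^1$ of the appropriate label according to the control qubit, and undo the queries. Then test whether the flag is set, the workspaces are zero, and the displacement register holds the constant function. If the test passes, the unnormalized state is
$$(|0\rangle\Psi_0+|1\rangle\Psi_1)/\sqrt2.$$
This uses $2r$ queries.

**Measurement.** If the test fails, output $(0,0)$. Otherwise Fourier transform the $x$ register and measure the frequency $p$. Measure the control qubit in the Pauli $X$ or $Y$ basis, chosen uniformly. Let $\omega$ be the $\pm1$ outcome multiplied by $2$ or $2i$, respectively. By Plancherel's theorem,
$$\mathbb E\big[\omega e^{it\langle p,y\rangle}\big]=\int\langle\hat\Psi_0(p),\hat\Psi_1(p)\rangle e^{it\langle p,y\rangle}dp=\int\langle\Psi_0(x),\Psi_1(x+ty)\rangle\,dx.$$
The last integral equals
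$$\frac1m\int\mathbb E\Big[\min_j\min\{\nu(x+u_j),\nu(x+ty+u_j')\}\cdot\mathbf 1\big\{\max_jI_0(x+u_j)<\min_jI_1(x+ty+u_j')\big\}\Big]dx.\tag{6}$$
By (5), this is at least $D_t(y)/m\ge D_t(y)/r$.

Suppose that $h(y)\le-1$. By (5) and (3), the event in (6) implies $\min_jh(x+u_j')>\max_jh(x+u_j)$. Given the unordered collection of the $2r$ displacements, this has probability at most $\binom{2r}r^{-1}$. The weight in (6) is at most $\sum_j(\nu(x+u_j)+\nu(x+u_j'))$, which is symmetric in the displacements and has integral $2r$. So (6) is at most $2r/\binom{2r}r\le2^{-r/4}$.

**Truncation.** Replace the output by $(0,0)$ whenever $\kappa\|p\|_\mu>1$. By Cauchy–Schwarz, this changes the expectation by at most $\|\Pi\Psi_0\|_2$. Let
$$\psi_{a,I}(x)=\mathbf 1\{\nu(x)>a\}\Pr[I_0(x)\le I],\qquad g_{a,I}(x)=\mathbb E\psi_{a,I}(x+u).$$
By independence,
$$\Psi_0(x)(a)=\sum_I\big(g_{a,I}(x)^r-g_{a,I-1}(x)^r\big)\phi^0_I.$$
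Since $\int_0^\infty\|\psi_{a,I}\|_2^2\,da\le1$, Lemma 4 gives $\|\Pi\Psi_0\|_2\le2^{m+1-r/2}\le2^{-r/4}$. Both claims follow. $\square$

## B Middle Level: Universal Windows

Convex functions are differentiable almost everywhere, and we discard the exceptional points. Put $S(x)=\|\nabla h(x)\|_\mu\le G$.

### B.1 Basic properties of windows

Let $\nu$ be a $(B,\Lambda)$-window. Summing over the facets $\mathcal F$ of $\alpha Z$, with unit normals $n_{\mathcal F}$, define
$$b_0(v)=\frac1{\operatorname{vol}(\alpha Z)}\sum_{\mathcal F}\operatorname{area}(\mathcal F)\,|\langle n_{\mathcal F},v\rangle|,\qquad b(y)=1+b_0(y).$$
The sum equals $2\|v\|_2$ times the volume of the projection of $\alpha Z$ along $v$. Hence $\|\zeta(\cdot+v)-\zeta\|_1\le b_0(v)$, and the same bound holds for $\nu$.

The volume of $\sum_yc_y[0,y]$ is homogeneous of degree $d$ in $(c_y)$. Its derivative in $c_y$ is $\|y\|_2$ times the volume of its projection along $y$. Euler's identity gives $\mathbb E_\mu b_0(Y)=2d/\alpha$, so
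$$\mathbb E_\mu b(Y)=B.$$

Call $x$ *blocked* for $(t,y)$ if $\nu(x+ty)<\nu(x)/4$. At such a point, $\nu(x+2ty)-2\nu(x+ty)+\nu(x)\ge\nu(x)/2$. Since $\nu$ has two convolution factors $\zeta$, this second difference has $L^1$ norm at most $t^2b(y)^2$. Thus
$$\nu\{x\text{ is blocked}\}\le2t^2b(y)^2.\tag{7}$$

If $\nu(x)>0$ and $h(x)\ge0$, homogeneity gives $0\le h(x)=\mathbb E[w(Y)\partial_Yh(x)]$. So the mean negative part of $\partial_Yh(x)$ is at most $\Lambda$ times the mean positive part, and
$$\mathbb E_\mu(\partial_Yh(x))_+\ge\frac{S(x)}{2\Lambda}.\tag{8}$$

Call a point $x$ with $\nu(x)>0$ *steady* if a displacement $u$ satisfies, with probability at least $1-1/(4r)$,
$$\nu(x+u)\ge\nu(x)/2,\qquad|\partial_uh(x)|\le0.01,\qquad|h(x+u)-h(x)|\le0.01.\tag{9}$$

**Lemma 5.** *For every $S\ge1$, we have $\nu\{x:S(x)\le S,\ x\text{ is not steady}\}=O\big(r^4\sqrt{\kappa(B+S)}\big)$.*

*Proof.* Let $M=16r^3$. Given the number $j\le M$ of nonzero lazy steps, $u$ has the law of $j\kappa U$. We first bound $\tau=\mathbb E\|\nu(\cdot+u)-\nu\|_1$, truncating Cauchy variables as in [SW11].

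Take an Auerbach basis $p_1,\dots,p_d$ for $\|\cdot\|_\mu$. Thus $\|p_i\|_\mu=1$, and every $p$ has coordinates bounded by $\|p\|_\mu$ in this basis. For $\eta\in(0,1)$, with probability at least $1-\eta$ all $|\langle p_i,U\rangle|$ are at most $d/\eta$. In that case $|\langle p,U\rangle|\le\|p\|_\mu d^2/\eta$ for all $p$.

A standard Cauchy variable $C$ has $\mathbb E\min\{|C|,a\}\le1+\log a$ for $a\ge1$. Applying this to each term of $b_0(U)$ gives
$$\tau\le2\eta+M\kappa B\big(1+\log(d^2/\eta)\big).$$
Taking $\eta=M\kappa B$ yields $\tau=O(r\sqrt{M\kappa B})$. This bound is trivial if $M\kappa B\ge1$.

Now draw $x\sim\nu$. The first condition in (9) fails with probability at most $2\tau$. When $S(x)\le S$, the second fails with probability at most $\min\{1,100M\kappa S\}$.

For the third, convexity gives $\partial_uh(x)\le h(x+u)-h(x)\le\partial_uh(x+u)$. If the second condition holds and the third fails, then $\partial_uh(x)\le0.01<\partial_uh(x+u)$. This event has probability
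$$\Pr[\partial_uh(x+u)>0.01]-\Pr[\partial_uh(x)>0.01]\le\tau.$$
Markov's inequality completes the proof. $\square$

### B.2 Steep directions give a large score

For a convex function $g$ and $A\ge1$, define
$$\mathcal T_A^g(x)=\mathbb E_\mu\big(\partial_Yg(x)-A\,b(Y)\big)_+.$$

**Lemma 6.** *For every set $E$ of steady points,*
$$\operatorname{Score}(\nu,\kappa)\ge\frac\kappa{32}\Big(\int_E\mathcal T_A^h\,d\nu-\frac{32rB}A\Big).$$

*Proof.* Fix $y$ and write $a(x)=\partial_yh(x)$. Suppose that $x\in E$, $a(x)\ge Ab(y)$ and $1\le t\,a(x)\le2$. Since $a(x)\le G$, such a $t$ lies in $[t_0,2/(Ab(y))]\subseteq[t_0,2]$.

With probability at least $1/2$, all $2r$ displacements satisfy (9) at $x$. The tangent plane at $x$ then gives $h(x+ty+u_j')\ge h(x)+0.99$, while $h(x+u_j)\le h(x)+0.01$. So the event in $D_t(y)$ occurs. Its weight is at least $\nu(x)/8$ unless some $x+u_j'$ is blocked. By (7), for each $j$,
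$$\int\nu(x)\Pr\big[\nu(x+u_j')\ge\nu(x)/2\text{ and }x+u_j'\text{ is blocked}\big]\,dx\le4t^2b(y)^2.$$
Therefore
$$D_t(y)\ge\tfrac1{16}\,\nu\{x\in E:a(x)\ge Ab(y),\ 1\le t\,a(x)\le2\}-\tfrac r2\,t^2b(y)^2.$$
Integrate against $dt/t^2$ over $[t_0,2/(Ab(y))]$, use $\int_{1/a}^{2/a}dt/t^2=a/2$, and average over $y$. $\square$

**Lemma 7.** *Let $B,\Lambda,1/q\le\Gamma^{O(1)}$ and $qS_*^2\ge2^{11}(r\Lambda B)^2$. If $\nu\{h\ge0,\ S(x)>S_*\}\ge q$, then $\operatorname{Score}(\nu,\kappa)\ge\Gamma^{-O(1)}$ for some admissible $\kappa$.*

*Proof.* There are at most $r$ dyadic scales between $S_*$ and $G$. So for some $S\in[S_*,G]$, the set $\{h\ge0,\ S<S(x)\le2S\}$ has mass at least $q/r$. By Lemma 5 and (2), there is an admissible $\kappa\ge\Gamma^{-O(1)}/S$ for which the steady part $E$ of this set has mass at least $q/(2r)$.

Take $A=S/(4\Lambda B)\ge1$. By (8), $\mathcal T_A^h\ge S/(2\Lambda)-AB=S/(4\Lambda)$ on $E$. The bracket in Lemma 6 is at least
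$$\frac{qS}{8r\Lambda}-\frac{128r\Lambda B^2}S\ge\frac{qS}{16r\Lambda}.\qquad\square$$

### B.3 Construction of the windows

Let $\bar y=\mathbb EY$ and $z_0=(z_1+z_2-\bar y)/2$, where $z_1,z_2$ are independent and uniform on $Z$. The law of $z_0$ is symmetric and log-concave, and $z_0=\mathbb E[w(Y)Y]$ for some $w$ with $|w|\le1/2$. Define $\nu_1$ to be the density of $k(\bar y+z_0)$. It is a $(1+4\theta,3)$-window.

The second window is adapted to $\mu$ so that steps toward typical candidates remain visible. The core distribution of [BLE17] serves a similar purpose. We obtain our window by a minimax argument. From now on, fix
$$S_0=2000r\theta,\quad B=1+16S_0r\theta,\quad A=10^6rBe^\theta,\quad\Lambda_0=6000ABe^\theta,\quad c_0=\frac{e^{-\theta}}{10^6(AB)^2},$$
and put
$$z=\frac k{4S_0}\Big(\bar y+\frac{z_0}r\Big).$$

On the cone $\mathcal C$ generated by the support of $\mu$, define the sublinear functions
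$$J(x)=\min\{a\ge0:x\in aZ\},\qquad N(x)=\frac{s(x)}4+\frac{J(x)}{\Lambda_0}.$$
We always have $z\in\mathcal C$ and $N(z)\le k$. Since $\langle\nabla J(x),v\rangle\le J(v)\le1$ for $v\in Z$, we also have
$$\mathbb E_\mu(\partial_YJ(x))_+\le1.\tag{10}$$

Let $\mathcal W$ be the convex set of densities of $x+z$, where $x$ is independent of $z$ and takes values in $\{x\in\mathcal C:N(x)\le7k\}$. Such a point $x+z$ has $s(x+z)\le29k$ and can be written with weights $w\in[k/(8S_0),8\Lambda_0k]$. So every $\nu\in\mathcal W$ is a $(B,64\Lambda_0S_0)$-window. They all have $\alpha=k/(8S_0r)$, and hence the same function $b$.

Let $\mathcal H$ be the set of sublinear $2G$-Lipschitz functions $g$ on $\mathbb R^d$ with $\mathbb Eg(z)\le k$. It is convex, and compact under locally uniform convergence.

Call $y\in\operatorname{supp}\mu$ *light* if $b(y)\le2B$. Light candidates have total mass at least $1/2$. On triples $(x,y,t)$ with $y$ light and $t\in[t_0,2]$, define the measure
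$$d\mathcal M_\nu=\mu(y)\min\{\nu(x),\nu(x+ty)\}\,dx\,dt.$$
Define three functionals of $(\nu,g)$:
$$\Phi_1=\frac1k\int(-g)_+\,d\nu,\qquad\Phi_2=1000e^\theta\int\mathcal T_A^g\,d\nu,\qquad\Phi_3=\frac1{c_0}\int\big(g(x+ty)-g(x)+t-\tfrac18\big)_+\,d\mathcal M_\nu.$$

**Lemma 8.** *There is $\nu_2\in\mathcal W$ such that $(\Phi_1+\Phi_2+\Phi_3)(\nu_2,g)\ge3/4$ for all $g\in\mathcal H$.*

*Proof.* The sum is concave and $L^1$-continuous in $\nu$, and convex in $g$. It is also continuous in $g$, because the gradients of converging convex functions converge almost everywhere and are bounded here. Since $\mathcal H$ is compact, Sion's theorem [Sio58] allows us to exchange $\sup_\nu$ and $\min_g$. So it suffices to find, for each fixed $g\in\mathcal H$, a window for which the sum is at least $1$.

Let $\bar g(x)=\mathbb Eg(x+z)$. If $x\sim\nu_0$ and $\nu$ is the density of $x+z$, Jensen's inequality gives $\Phi_i(\nu,g)\ge\Phi_i(\nu_0,\bar g)$. For $i=2,3$ we use this only when $\nu_0$ has a density.

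If $g(x)<-N(x)/2$ for some $x\in\mathcal C$, scale $x$ so that $N(x)=4k$. Then $\bar g(x)\le g(x)+k\le-k$, and the point mass at $x$ gives $\Phi_1\ge1$. From now on assume that $g\ge-N/2$ on $\mathcal C$.

*Choosing a sublevel set.* The convex function $Q=\bar g+N$ on $\mathcal C$ satisfies $Q(0)\le k$ and $Q\ge(N-k)/2$. Let $\Omega_c=\{x\in\mathcal C:Q(x)\le c\}$. By convexity, $\operatorname{vol}(\Omega_c)/(c-k)^d$ is nonincreasing for $c>k$. Since $\theta=d/k$, the function $e^{-\theta c}\operatorname{vol}(\Omega_c)$ attains its positive maximum at some $c\le2k$.

For this $c$ we have $\Omega_{c+1}\subseteq\{N\le7k\}$. The shell $\Sigma=\Omega_c\setminus\Omega_{c-1}$ satisfies
$$\operatorname{vol}(\Sigma)\ge(1-e^{-\theta})\operatorname{vol}(\Omega_c)\ge\tfrac12e^{-\theta}\operatorname{vol}(\Omega_{c+1}).\tag{11}$$
Take $\nu_0$ uniform on $\Omega_{c+1}$. We assume that $\Phi_2(\nu_0,\bar g)<1$ and show that $\Phi_3(\nu_0,\bar g)\ge1$.

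*One line.* Fix a light $y$ and a line $x_0+\mathbb Ry$ that meets $\Sigma$ in a set of parameter length $l>0$. Put $V(a)=Q(x_0+ay)+a/2$. Let $I$ be the interval on which $x_0+ay\in\Omega_{c+1}$ and $V'(a)\ge1/4$, and let $w=\int_IV'$.

Going forward along the line, we stay in $\mathcal C$, and $Q$ eventually rises from $c$ to $c+1$. So $w\ge1$. The part of the line in $\Sigma$ on which $\partial_yQ<-1/4$ has length at most $4$, and the rest of its intersection with $\Sigma$ lies in $I$. Hence
$$w\ge\max\{1,(l-4)/4\}\ge l/8.$$

Call a point *obstructed* if $\partial_yJ>\Lambda_0/4$ or $\partial_y\bar g>2Ab(y)$. By convexity, the obstructed points form a final segment of $I$. Let $w'$ be the integral of $V'$ over this segment. On the rest of $I$,
$$\tfrac14\le V'\le\partial_y\bar g+1\le6AB.$$
Consider the unobstructed pairs $a<a'$ in $I$ with $V(a')-V(a)\in[1/4,1/2]$. Changing variables by $V$ shows that they have area at least
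$$\frac{w-w'-1/2}{4(6AB)^2}\ge\frac{l/64-w'/4}{(6AB)^2}.\tag{12}$$
For each such pair, $t=a'-a$ lies in $[1/(24AB),2]\subseteq[t_0,2]$, and the integrand of $\Phi_3(\nu_0,\bar g)$ is at least $1/8$.

*Obstructions are rare.* Put $X_1=(\partial_y\bar g-Ab(y))_+$ and $X_2=(\partial_yJ)_+/\Lambda_0$. Then $V'\le2Ab(y)+X_1+X_2$, and the indicator of obstruction is at most $X_1/(Ab(y))+4X_2$. Since $y$ is light,
$$(V')_+\,\mathbf 1\{\text{obstructed}\}\le3X_1+18AB\,X_2.$$
Integrate the right-hand side against $\nu_0$ and sum over light $y$ with weights $\mu(y)$. By $\Phi_2(\nu_0,\bar g)<1$ and (10), the result is at most $0.003e^{-\theta}+18AB/\Lambda_0=0.006e^{-\theta}$.

Finally, integrate (12) over lines, sum over light $y$, and use (11):
$$c_0\,\Phi_3(\nu_0,\bar g)\ge\frac{e^{-\theta}}{8(6AB)^2}\Big(\frac1{256}-\frac{0.006}4\Big)\ge c_0.\qquad\square$$

### B.4 Proof of Lemma 2

Take $\nu_1$ and $\nu_2$ as above. Neither depends on $h$. Set
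$$A'=\frac{10^4rB}{c_0},\qquad\eta=\frac{c_0}{10^4A'B\Lambda_0},\qquad S_1=\frac{2^{11}(64r\Lambda_0S_0B)^2}\eta,\qquad q=\frac\eta{S_1}.$$
These numbers and their reciprocals are at most $\Gamma^{O(1)}$. Each case below gives (a) or (b) with a bound $\Gamma^{-O(1)}$, and we let $\gamma$ be the smallest of these bounds.

If $\nu_2\{h<0\}\ge q$, then (a) holds. By Lemma 7, (b) holds if $\nu_1\{h\ge0,\ S(x)>S_0\}\ge1/6$ or if $\nu_2\{h\ge0,\ S(x)>S_1\}\ge q$. Assume that none of these occurs.

**The function $h$ belongs to $\mathcal H$.** At $x=k(\bar y+z_0)$ we have $h(x)\le\frac32kS(x)$. Hence $h(\bar y+z_0)\le2S_0$ with probability at least $5/6$. So $z_0$ lies in the symmetric convex set
$$\mathcal S=\{v:h(\bar y+v)\le2S_0\text{ and }h(\bar y-v)\le2S_0\}$$
with probability at least $2/3$.

Borell's lemma [Bor74] states that if a log-concave probability measure gives mass at least $2/3$ to a symmetric convex set $\mathcal S$, then it gives mass at most $2^{-r/2}$ to the complement of $r\mathcal S$. We always have $h(\bar y+z_0/r)\le2G$. Therefore
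$$\mathbb Eh(z)\le\frac k{4S_0}\big(2S_0+2G\cdot2^{-r/2}\big)\le k.$$

**Removing large gradients.** By Lemma 5, there is an admissible $\kappa\ge\Gamma^{-O(1)}$ for which
$$E=\{x:x\text{ is steady for }\nu_2,\ h(x)\ge0,\ S(x)\le S_1\}$$
has $\nu_2(E)\ge1-3q$. Define $g(v)=\sup_{x\in E}\langle\nabla h(x),v\rangle$.

Then $g\le h$, so $g\in\mathcal H$. On $E$, the functions $g$ and $h$ have the same values and gradients. Also $\|\nabla g\|_\mu\le S_1$ wherever the gradient exists. Thus, for $A''\in\{A,A'\}$,
$$\int_E\mathcal T^h_{A''}\,d\nu_2\ge\int\mathcal T^g_{A''}\,d\nu_2-3\eta.\tag{13}$$

**The three terms of Lemma 8.** We have $g\ge0$ on $E$ and $|g|\le8\Lambda_0kS_1$ on the support of $\nu_2$. So $\Phi_1(\nu_2,g)\le24\Lambda_0\eta<1/4$.

Suppose that $\Phi_2(\nu_2,g)\ge1/4$. By (13), the bracket in Lemma 6 is at least
$$\frac{e^{-\theta}}{4000}-3\eta-\frac{32rB}A\ge10^{-4}e^{-\theta},$$
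so (b) holds. Likewise, if $\int\mathcal T^g_{A'}\,d\nu_2\ge c_0/32$, the bracket for $A'$ is at least $c_0/32-3\eta-32rB/A'\ge c_0/50$, and (b) holds.

In the remaining case, $\Phi_3(\nu_2,g)\ge1/4$ and $\int\mathcal T^g_{A'}\,d\nu_2<c_0/32$. Let $\mathcal V$ be the set of triples on which the integrand of $\Phi_3$ is positive. By convexity, and because $t\le2$ and $y$ is light, this integrand is at most
$$2\big(\partial_yg(x+ty)-A'b(y)\big)_++6A'B\,\mathbf 1_{\mathcal V}.$$
Integrating gives $c_0/4\le c_0/8+6A'B\,\mathcal M_{\nu_2}(\mathcal V)$. Hence $\mathcal M_{\nu_2}(\mathcal V)\ge c_0/(48A'B)$.

The triples with $x\notin E$ or $x+ty\notin E$ have measure at most $12q$. After removing them, a set of measure at least $c_0/(100A'B)$ remains. On it, both endpoints are steady and
$$h(x+ty)>h(x)-t+\tfrac18.$$
With probability at least $1/2$, all $u_j$ satisfy (9) at $x$ and all $u_j'$ satisfy (9) at $x+ty$. Since $1/8-0.02>1/10$, the event in $D_t(y)$ then occurs, with weight at least $\frac12\min\{\nu_2(x),\nu_2(x+ty)\}$. As $t^{-2}\ge1/4$,
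$$\operatorname{Score}(\nu_2,\kappa)\ge\frac{\kappa\,c_0}{1600A'B}\ge\Gamma^{-O(1)}.\qquad\square$$

## C High Level: Learning under a First-Moment Bound

We use follow-the-perturbed-leader [KV05], which is known to handle nonconvex Lipschitz losses [AGH19, SN20, Haz]. The comparison with a linear loss below is the contraction argument of [LT91]. Adaptive perturbation covariances have been used for linear bandits [Wei26]. Here we choose the covariance by minimizing a log-determinant potential, which is what makes a first-moment bound sufficient.

*Proof of Lemma 3.* Let $\xi\sim\mathcal N(0,I_d)$ and $\rho=1/(\beta W)$. For a cumulative loss $\mathcal L\colon\mathcal Y\to\mathbb R$ and an invertible matrix $M$, put
$$V_M(\mathcal L)=\mathbb E\max_y\big[\langle M\xi,y\rangle-\mathcal L(y)\big],\qquad\overline V(\mathcal L)=\min_M\Big[V_M(\mathcal L)-\beta\log|\det M|+\frac{\beta\rho^2}2\|M\|_F^2\Big].$$
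Since $V_M(\mathcal L)\ge-\min\mathcal L$, the minimum is attained. The learner takes a minimizing $M$ and plays the law $\pi$ of the almost surely unique maximizer $Y=Y(\xi)$. Stationarity in $M$ gives
$$\mathbb E[Y\xi^\top]=\beta M^{-\top}-\beta\rho^2M.\tag{14}$$

**The next direction is short.** Let the next loss be $\ell=\varphi\circ a$, where $a(y)=\langle q,y\rangle$. Then $\mathbb E|a(Y)|\le2$ and $|a|\le W^2$. Choose $1\le z=O(\sqrt{\log W})$ so that
$$W^2\,\mathbb E\big[|\xi_1|e^{|\xi_1|}\mathbf 1\{|\xi_1|>z\}\big]\le1.$$
The hypothesis on $\beta$ ensures that $\beta\ge4z^2$.

Put $v=M^{-1}q$. Multiply (14) by $q^\top$ on the left and by $v$ on the right. Splitting according to whether $|\langle\xi,v\rangle|\le z\|v\|_2$, we obtain
$$\beta\|v\|_2^2=\mathbb E[a(Y)\langle\xi,v\rangle]+\beta\rho^2\|q\|_2^2\le3z\|v\|_2+\frac1\beta.$$
Hence $\|v\|_2\le4z/\beta\le1/z$.

**Stability.** Replacing $\mathcal L$ by $\mathcal L-sa$ is the same as translating $\xi$ by $sv$. Differentiating in $s$ and using the Gaussian likelihood ratio gives
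$$V_M(\mathcal L-a)+V_M(\mathcal L+a)-2V_M(\mathcal L)=\int_0^1 2e^{-s^2\|v\|_2^2/2}\,\mathbb E\big[a(Y)\sinh(s\langle\xi,v\rangle)\big]\,ds.$$
By the same split and $|\sinh x|\le|x|e^{|x|}$, the right-hand side is $O(z\|v\|_2)=O(\log W/\beta)$.

For any function $X$ on $\mathcal Y$, the Lipschitz property gives
$$\max(X+\ell)+\max(X-\ell)\le\max_{y,y'}\big[X(y)+X(y')+|a(y)-a(y')|\big]=\max(X+a)+\max(X-a).$$
So $V_M(\mathcal L-\ell)+V_M(\mathcal L+\ell)\le2V_M(\mathcal L)+O(\log W/\beta)$. Evaluating at $Y(\xi)$ shows that $V_M(\mathcal L-\ell)\ge V_M(\mathcal L)+\mathbb E_\pi\ell$. Using the same $M$ as a candidate in the next potential, we conclude that
$$\overline V(\mathcal L+\ell)\le\overline V(\mathcal L)-\mathbb E_\pi\ell+O(\log W/\beta).\tag{15}$$

**Range.** Taking $M=I/W$ gives $\overline V(0)\le O(\beta d\log W)$. Minimizing the last two terms of the potential over the singular values of $M$ gives $\overline V(\mathcal L)\ge-\mathcal L(y)-\beta d\log(\beta W)$ for every $y$. Summing (15) over the $T$ rounds proves the lemma. $\square$
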